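# Optimal Use of Power Series in Sparse Signal Recovery: The Exact Error After Every Pass

Claude

*Autonomous unpublished manuscript*

***Abstract*—In power series based hard thresholding, one more term of the series costs as much as one more gradient step, namely one pass over the sensing matrix. This paper asks how a budget of $d$ passes is best spent. For right rotationally invariant matrices with a general spectrum and signals with i.i.d. entries, we determine the smallest asymptotic mean squared error that any algorithm can reach in $d$ passes. It is given by the Stieltjes continued fraction of the spectrum, in which deeper levels involve older estimates. It is attained by expanding the power series step in orthogonal polynomials and applying the $k$-th term to the estimate formed $k$ passes earlier. The converse allows unlimited computation and $o(N)$ gradient queries per pass. For very sparse Bernoulli signals, a single power series based hard thresholding step attains the best possible recovery threshold, which we compute. For Gaussian amplitudes, a single step is strictly suboptimal.**

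***Index Terms*—Compressed sensing, continued fractions, hard thresholding, orthogonal polynomials, power series.**

## I. Introduction

Compressed sensing seeks a $K$-sparse $x\in\mathbb R^N$ from $y=Ax+e$, where $A\in\mathbb R^{m\times N}$. Large problems are solved by methods such as iterative hard thresholding (IHT) [2], which see the data through gradients $A^T(y-Av)$. Bapat and Chakraborty [1] gathered several such methods into one family, power series based IHT (PSIHT):

$$x^{n+1}=H_K\big[x^n+A^Tq(AA^T)(y-Ax^n)\big].\tag{1}$$

Here $H_K$ keeps the $K$ entries of largest magnitude and $q$ is a power series. They observed that Gaussian and Bernoulli signals favour different algorithms, and left the choice of $q$ to trial. Each term of $q$, however, costs a pass over $A$, as does a whole IHT iteration. Given $d$ passes, how many should go into the series and how many into thresholding? Can some other use of them do better?

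The answer is known at two extremes. If $A$ has i.i.d. Gaussian entries, Bayes approximate message passing (AMP) is optimal at every iteration among first order methods with Lipschitz updates [3], [4]. If the signal is Gaussian, the problem is linear, and the best filter of a given degree is described by continued fractions and orthogonal polynomials [12], [13].

For a general spectrum and a sparse signal, orthogonal AMP and vector AMP [5]–[7] apply a matrix inverse at each step. The closest optimality theorem [8], proved for spiked matrices, likewise counts an arbitrary function of the matrix as one step, and so does not charge for the degree. The long-memory methods of [9]–[11] avoid the inverse and are designed to reach the fixed point of vector AMP. They come with no optimality guarantee after finitely many passes.

In this paper, we find the optimal error for every $d$. No division of the budget is needed, because each pass can both extend the series and produce a new estimate. Let $M(s)$ be the minimum mean squared error for one signal entry in Gaussian noise of variance $1/s$. Let $\pi_k$ be the orthonormal polynomials of the limiting spectrum of $A^TA$. In the limit of vanishing noise, the optimal error is $M(s_d)$, where $s_0=0$ and

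$$s_n=\sum_{k=1}^n\pi_k(0)^2\Big(\frac1{M(s_{n-k})}-s_{n-k}\Big).\tag{2}$$

With noise, the sum becomes a continued fraction.

The algorithm attaining this error belongs to the long-memory family. It uses the denoiser of [5], and we analyse it by the conditioning method of [6], [7], [9]. The converse draws on the reduction of adaptive queries to block Krylov spaces [14], [15] and on change of measure arguments for matrix queries [16]. The contributions are the optimal delayed filter, the formula for its error, and the matching converse for a general spectrum.

## II. Proposed Algorithm

### A. Notations and Assumptions

Put $G=A^TA$ and $b=A^Ty$. We assume $G=O\Lambda O^T$, where $O$ is Haar orthogonal and $\Lambda$ is deterministic, diagonal and bounded uniformly in $N$. The empirical law of the diagonal of $\Lambda$ converges to a law $\mu$ with infinite support. We write $\langle f\rangle=\int f\,d\mu$. The orthonormal polynomials of $\mu$ are $\pi_0=1,\pi_1,\dots$.

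The entries of $x$ are i.i.d. copies of a nonconstant $X$ with $\mathbb EX^2=1$. The noise is $e\sim\mathcal N(0,\sigma^2I)$, and $A,x,e$ are independent. We may therefore write

$$b=Gx+\sigma O\Lambda^{1/2}w,\tag{3}$$

where $w$ is standard Gaussian and independent of $(O,x)$. Norms are Euclidean or spectral. The symbols $o_P$ and $O_P$ refer to $N\to\infty$ with $d$ fixed.

In one *pass*, an algorithm submits a batch of vectors $v$ and receives $A^T(y-Av)=b-Gv$ for each. A *$d$-pass algorithm* makes $d$ passes, each with at most $B=o(N)$ vectors, and outputs $\hat x$. Its batches and output are arbitrary measurable, possibly randomized, functions of the earlier answers. It may know $\Lambda$, $\sigma$ and the law of $X$. Since $A^Tq(AA^T)=q(G)A^T$, an iteration of (1) with a polynomial $q$ takes $\deg q+1$ passes.

For $s>0$, let $Z=X+\gamma/\sqrt s$, with $\gamma$ standard Gaussian and independent of $X$. Define

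$$\eta_s(Z)=\mathbb E[X|Z],\qquad M(s)=\mathbb E(X-\eta_s(Z))^2,\qquad M(0)=\operatorname{Var}X,$$

$$\Omega(s)=\frac1{M(s)}-s,\qquad f_s(z)=\frac{\eta_s(z)/M(s)-sz}{\Omega(s)}.$$

These functions act on vectors entrywise.

### B. Proposed Delayed Power Series Algorithm

For a polynomial $q$ of degree less than $n$, expand $tq(t)=\sum_{k=0}^nc_k(q)\pi_k(t)$. For positive $\omega=(\omega_0,\dots,\omega_{n-1})$, set

$$Q_n(q;\omega)=\sum_{k=1}^n\frac{c_k(q)^2}{\omega_{n-k}}+\sigma^2\langle tq^2\rangle,\qquad
\frac1{\Phi_n(\omega)}=\min_{c_0(q)=1}Q_n(q;\omega).\tag{4}$$

The form $Q_n$ is positive definite even for $\sigma=0$, since $tq(t)$ is constant only if $q=0$. Starting from $s_0=0$, define

$$\omega_n=\Omega(s_n),\qquad s_n=\Phi_n(\omega_0,\dots,\omega_{n-1}),\qquad D_n=M(s_n),\tag{5}$$

and let $q_n$ be the corresponding minimizer in (4). These quantities can be computed in advance. The algorithm is given in Table I.

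**TABLE I: Delayed Power Series Algorithm**

> **Input:** $A$, $y$, $d$, and the quantities in (5).
>
> **Initialization:** $u^0=(\mathbb EX)\mathbf 1$.
>
> **for** $n=1,\dots,d$
> - In one pass, obtain $G^{n-1}b$ and $G^ku^{n-k}$, $1\le k\le n$.
> - $z^n=q_n(G)b-\sum_{k=1}^nc_k(q_n)\,\pi_k(G)\,u^{n-k}$.
> - $x^n=\eta_{s_n}(z^n)$ and $u^n=f_{s_n}(z^n)$.
>
> **Output:** $x^d$.

Pass $n$ uses $n+1$ vectors, and the iterates do not depend on the horizon $d$. If all the $u^{n-k}$ were one vector $u$, then $z^n$ would equal $u+A^Tq_n(AA^T)(y-Au)$, the linear step of (1). The only change to that step is the delay.

## III. Preliminaries

*Definition 3.1:* Let $\chi_1,\chi_2,\dots$ be the orthonormal polynomials of $t\,d\mu(t)$, with $\deg\chi_k=k-1$. Since $t\chi_k$ is $\mu$-orthogonal to all polynomials of degree at most $k-2$,

$$t\chi_k=\alpha_k\pi_{k-1}+\beta_k\pi_k,$$

with $\alpha_k,\beta_k\neq0$. The numbers $\alpha_k^2,\beta_k^2$ are the Stieltjes coefficients of $\mu$.

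*Lemma 3.1:* We have

$$\Phi_n(\omega)=\cfrac{\alpha_1^2}{\sigma^2+\cfrac{\beta_1^2}{\omega_{n-1}+\cfrac{\alpha_2^2}{\sigma^2+\cfrac{\beta_2^2}{\omega_{n-2}+\cdots}}}},\tag{6}$$

where the fraction ends with $\sigma^2+\beta_n^2/\omega_0$. Thus $\Phi_n$ is continuous, increasing in each $\omega_i$ and decreasing in $\sigma$. For $\sigma=0$,

$$\Phi_n(\omega)=\sum_{k=1}^n\pi_k(0)^2\omega_{n-k}.$$

*Proof:* Write $q=\sum_{k=1}^na_k\chi_k$ and $a_{n+1}=0$. Then $c_0=\alpha_1a_1$, $c_k=\beta_ka_k+\alpha_{k+1}a_{k+1}$ for $k\ge1$, and $\langle tq^2\rangle=\sum a_k^2$. Eliminate $a_n,\dots,a_2$ in turn using

$$\min_a\{(h+\alpha a)^2/\omega+Ra^2\}=h^2/(\omega+\alpha^2/R).$$

This gives (6). Next, $q\mapsto(c_1,\dots,c_n)$ is a bijection onto $\mathbb R^n$, and evaluating $tq$ at zero gives $c_0=-\sum_{k\ge1}c_k\pi_k(0)$. The formula for $\sigma=0$ follows from the Cauchy–Schwarz inequality. ■

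*Lemma 3.2:*

1. $M$ is positive, continuous and nonincreasing on $[0,\infty)$, and $\Omega$ is positive and nondecreasing.
2. The functions $\eta_s,f_s$ are continuous with at most linear growth, and
$$\mathbb E[(X-f_s(Z))\gamma]=0,\qquad \mathbb E(X-f_s(Z))^2=1/\Omega(s).$$
3. For $s\ge0$ and $\epsilon>0$, there is $c>0$ such that every estimator $\hat x$ based on $\sqrt s\,x+\mathcal N(0,I)$ satisfies
$$\mathbb P\big(\|x-\hat x\|^2\le N(M(s)-\epsilon)\big)\le e^{-cN}.$$

*Proof:* 1) The properties of $M$ are standard, as is the identity $M'=-\mathbb E[\operatorname{Var}(X|Z)^2]$ for $s>0$ [17]. Jensen's inequality gives $\Omega'\ge0$, and $\Omega(0)>0$.

2) Continuity follows from Bayes' formula. The likelihood decreases in $|X-z|$, so $|\eta_s(z)-z|\le\mathbb E|X-z|$. Further,

$$\Omega\cdot(X-f_s(Z))=(X-\eta_s(Z))/M+s(Z-X),$$

and $\mathbb E[(X-\eta_s(Z))(Z-X)]=-M$. Both identities follow.

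3) Let $\ell_\theta(v)=(1-e^{-\theta v^2})/\theta$ and $M_\theta=\mathbb E\inf_a\mathbb E[\ell_\theta(X-a)|Z]$, with no conditioning if $s=0$. The conditional expectations are continuous in $a\in[-\infty,\infty]$ and increase as $\theta\downarrow0$. By compactness, their minima increase to $\operatorname{Var}(X|Z)$, so $M_\theta\uparrow M(s)$. The posterior of $x$ is a product, hence

$$\mathbb Ee^{-\theta\|x-\hat x\|^2}\le(1-\theta M_\theta)^N.$$

Choose $\theta$ with $M_\theta>M(s)-\epsilon/2$ and apply Markov's inequality. ■

*Lemma 3.3:* [6], [7] Let $V_1,V_2,\dots$ be mutually orthogonal blocks of orthonormal columns, and let $\tilde V_j=O^TV_j$. Suppose that at step $j$ a designated one of $V_j,\tilde V_j$ is a function of the earlier pairs and of variables independent of $O$. Given these data, the other is a uniform orthonormal frame in the orthogonal complement of the earlier blocks on its side.

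We use this lemma with a bounded number of blocks and $o(N)$ columns in all. Each uniform frame can be realized as the polar factor of the projection of a fresh standard Gaussian matrix $\Gamma_j$. By the usual singular value bounds, the frame is then $\Gamma_j/\sqrt N+o_P(1)$ in spectral norm. Also, if $\Gamma$ is standard Gaussian of size $N\times o(N)$ and $f$ is continuous, Bernstein's inequality and a net give

$$\big\|N^{-1}\Gamma^Tf(\Lambda)\Gamma-\langle f\rangle I\big\|=o_P(1).\tag{7}$$

## IV. Analysis of the Proposed Algorithm

We show that Table I attains the error $D_d$ and that no $d$-pass algorithm does better.

### A. Error of the Proposed Algorithm

For later use, we allow other filters and denoisers.

*Theorem 4.1:* Let $\sigma\ge0$. Run Table I with any polynomials $q_n$ satisfying $\deg q_n<n$ and $c_0(q_n)=1$. Take $u^n=F_n(z^n)$, where $F_n$ is continuous with at most linear growth. Set $\omega_0=1/\operatorname{Var}X$ and

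$$1/s_n=Q_n(q_n;\omega),\quad Z_n=X+\gamma/\sqrt{s_n},\quad 1/\omega_n=\mathbb E(X-F_n(Z_n))^2.$$

If $\mathbb E[(X-F_n(Z_n))\gamma]=0$ for every $n$, then the empirical law of $(x_i,z_i^n)$ converges in probability, in the Wasserstein-2 metric, to the law of $(X,Z_n)$.

In particular, the choices of Table I give $\|x-x^n\|^2/N\to D_n$ in probability.

*Proof:* Let $h^n=x-u^n$. By (3) and $c_0(q_n)=1$, we have $z^n-x=Og^n$, where

$$g^n=\sum_{k=1}^nc_k(q_n)\pi_k(\Lambda)O^Th^{n-k}+\sigma q_n(\Lambda)\Lambda^{1/2}w.$$

Apply Gram–Schmidt to $h^0,Og^1,h^1,Og^2,\dots$ to obtain $v_0,v_1',v_1,v_2',\dots$. The vectors $v_j$ and $O^Tv_j'$ are determined by the past. If a step is degenerate, choose that vector by any measurable rule. By Lemma 3.3,

$$O^Tv_j=\gamma_j/\sqrt N+o_P(1),\qquad v_j'=\gamma_j'/\sqrt N+o_P(1),$$

where the $\gamma_j,\gamma'_j$ are standard Gaussian vectors, independent of each other and of $(x,w)$.

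We prove by induction that

$$\|h^j\|^2/N\to1/\omega_j,\qquad (v_i')^Th^j=o_P(\sqrt N)\quad(1\le i\le j).\tag{8}$$

This holds for $j=0$. Assume it for $j<n$. Up to $o_P(\sqrt N)$, each such $O^Th^j$ is a combination of $\gamma_0,\dots,\gamma_j$ with $O_P(1)$ coefficients. By (7) and the orthonormality of the $\pi_k$,

$$\gamma_j^Tg^n=o_P(N)\quad(j<n),\qquad \|g^n\|^2/N\to1/s_n.$$

Expanding $Og^n$ in the Gram–Schmidt basis therefore gives

$$z^n-x=\sum_{i\le n}a_i\gamma_i'+o_P(\sqrt N),\qquad \|a\|^2\to1/s_n.$$

The empirical law of the rows of $[x,\gamma_1',\dots,\gamma_n']$ converges in Wasserstein-2. Its images under bounded linear maps converge uniformly, so the randomness of $a$ causes no difficulty. This proves the assertion on $(x,z^n)$ and the first part of (8). It also gives

$$\frac{(\gamma_i')^Th^n}{N}=\frac{a_i}{\|a\|}\,\mathbb E[(X-F_n(Z_n))\gamma]+o_P(1)=o_P(1),$$

which completes the induction. The last assertion follows from Lemma 3.2. ■

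### B. Optimality Among All Algorithms

*Theorem 4.2:* Let $\sigma>0$, and let $D_d$ be given by (5). For every $d$-pass algorithm and every $\epsilon>0$,

$$\mathbb P\big(\|x-\hat x\|^2\le N(D_d-\epsilon)\big)\to0.$$

Some noise is necessary. If $\sigma=0$ and $X$ is discrete, the single exact equation $(Gv)^Tx=v^Tb$ almost surely identifies $x$. By Lemmas 3.1 and 3.2, $D_d$ decreases continuously to the value given by (2) as $\sigma\downarrow0$.

The proof follows the distance from the signal to the span of all vectors seen so far. Lemma 4.1 computes how much a pass reduces this distance. Lemma 4.2 bounds how much computation between passes can reduce it. We fix the random seed of the algorithm and assume $B\ge1$.

*Smoothing.* Put $\tau=1/\log(N/B)$ and $\bar x=(x+\tau g)/\sqrt N$, with $g$ standard Gaussian and independent of everything else. For large $N$, the joint law of $(x,O,b)$ is unchanged if we replace (3) by

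$$O^Tb=\sqrt N\Lambda\xi+\Sigma w,\qquad \xi=O^T\bar x,\quad \Sigma=(\sigma^2\Lambda-\tau^2\Lambda^2)^{1/2}.$$

Let $\mathbb P$ be the law of $(\bar x,O,w)$. Let $\mathbb P_0$ be the law obtained by taking $\bar x\sim\mathcal N(0,I/N)$ instead. Then $d\mathbb P/d\mathbb P_0=L(\bar x)$ for a smooth positive function $L$.

*Subspaces.* Let $\mathcal V_0=\{0\}$. Obtain $\mathcal V_{2n+1}$ from $\mathcal V_{2n}$ by adding exactly $B$ dimensions, so that it contains the batch of pass $n+1$, or the output if $n=d$. For $n<d$, put

$$\mathcal V_{2n+2}=\mathcal V_{2n+1}+G\mathcal V_{2n+1}+\mathbb Rb.$$

This space contains the answers of that pass. Choose orthonormal bases $V_j$ of $\mathcal V_j\cap\mathcal V_{j-1}^\perp$, with $\tilde V_j=O^TV_j$, so that:

- for odd $j$, $V_j$ is a function of $(\xi,w,V_{<j},\tilde V_{<j})$;
- for even $j$, $\tilde V_j$ is a function of $(\xi,w,\tilde V_{<j})$.

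These spaces do not degenerate. Under $\mathbb P_0$, $\xi$ is independent of $O$. By Lemma 3.3, each odd $\tilde V_j$ then spans the same space as a fresh Gaussian matrix $\Gamma_j$, modulo the earlier blocks. By (7) and the infinite support of $\mu$, the columns of $\Lambda^k\xi$, $\Lambda^k\Sigma w$ and $\Lambda^k\Gamma_j$, $k\le d$, are linearly independent with positive probability for large $N$. Since dependence is a polynomial condition, they are independent almost surely. Hence, almost surely under both laws, the dimensions of the $\mathcal V_j$ are deterministic and $O(B)$, and $\bar x\notin\mathcal V_{2d+1}$.

*Coordinates.* Write the projection of $\bar x$ on $\mathcal V_j^\perp$ as $r_j\psi_j$, with $r_j>0$ and $\|\psi_j\|=1$. Put $\phi_j=V_j^T\psi_{j-1}$. Then

$$r_j=r_{j-1}\sqrt{1-\|\phi_j\|^2},\qquad \bar x=\sum_{i\le j}r_{i-1}V_i\phi_i+r_j\psi_j.\tag{9}$$

Let $\Delta_j=r_j^{-2}-r_{j-1}^{-2}$. Separate the even and odd contributions by setting

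$$\hat s_n=\sum_{i=1}^n\Delta_{2i},\qquad \hat\omega_n=r_0^{-2}+\sum_{i=0}^n\Delta_{2i+1}.$$

Thus

$$r_{2n}^{-2}=\hat s_n+\hat\omega_{n-1},\qquad r_{2n+1}^{-2}=\hat s_n+\hat\omega_n.\tag{10}$$

*Lemma 4.1:* Under $\mathbb P$, for $1\le n\le d$,

$$r_{2n}^{-2}=(1+o_P(1))\big(\hat\omega_{n-1}+\Phi_n(\hat\omega_0,\dots,\hat\omega_{n-1})\big).$$

*Proof:* Apply Lemma 3.3 to the spaces $\mathcal V_j+\mathbb R\bar x$, beginning with the column $\bar x/r_0$. Note that $r_0\to1$ in probability. For even $j$, the new block is determined on the $\tilde V$ side. For $j=2i+1$, the new block

$$V_j'=(V_j-\psi_{j-1}\phi_j^T)(I-\phi_j\phi_j^T)^{-1/2}$$

is orthonormal, orthogonal to $\mathcal V_{j-1}+\mathbb R\bar x$, and determined by the past. Put $Y_i=O^TV_j'$. Then

$$[\xi,\ w/\sqrt N,\ Y_0,\dots,Y_{n-1}]=\Gamma/\sqrt N+o_P(1)\tag{11}$$

for a standard Gaussian matrix $\Gamma$.

Modulo $\mathcal V_{j-1}$, the block $V_j$ spans the same space as $V_j'+\bar x\zeta_i^T$, where $\zeta_i=\phi_j/r_j$. By (9), $\|\zeta_i\|^2=\Delta_{2i+1}$. Consequently, $O^T\mathcal V_{2n}$ consists of the vectors

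$$q(\Lambda)\Big(\Lambda\xi+\frac{\Sigma w}{\sqrt N}\Big)+\sum_{i=0}^{n-1}\sum_{k=0}^{n-i}\pi_k(\Lambda)(Y_i+\xi\zeta_i^T)a_{ik},$$

with $\deg q<n$ and $a_{ik}\in\mathbb R^B$. By (7), (11) and $\|\Sigma-\sigma\Lambda^{1/2}\|\to0$, the squared distance from such a vector to $\xi$ is $1+o_P(1)$ times

$$\sum_{k=0}^n\Big(\mathbf 1_{k=0}-c_k(q)-\sum_i\zeta_i^Ta_{ik}\Big)^2+\sum_{i,k}\|a_{ik}\|^2+\sigma^2\langle tq^2\rangle.$$

The relative error is uniform in all coefficients. Indeed, the Gram matrix of $\pi_k(\Lambda)\xi$, $\pi_k(\Lambda)Y_i$ and $\chi_k(\Lambda)\Sigma w/(\sigma\sqrt N)$ is $I+o_P(1)$ in spectral norm.

Minimize over the $a_{ik}$, using $1+\sum_{l\le i}\|\zeta_l\|^2=(1+o_P(1))\hat\omega_i$. Up to another factor $1+o_P(1)$, this leaves

$$(1-c_0(q))^2/\hat\omega_{n-1}+Q_n(q;\hat\omega).$$

For fixed $c_0$, the second term has minimum $c_0^2/\Phi_n(\hat\omega)$. Minimizing over $c_0$ gives $1/(\hat\omega_{n-1}+\Phi_n(\hat\omega))$. ■

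*Lemma 4.2:* For $0\le n\le d$, $s\ge0$ and $\epsilon>0$,

$$\mathbb P\big(\hat s_n\le s,\ r_{2n+1}^2\le M(s)-\epsilon\big)\to0.$$

*Proof:* Put $J=2n+1$, $\Theta=(r_0,\phi_1,\dots,\phi_J)$ and $F=(V_1,\dots,V_J,\psi_J)$. Equation (9) expresses $\bar x$ as a function $\bar x(F,\Theta)$. The event in question depends only on $\Theta$, and we may restrict it to $r_0\le2$.

Let $\epsilon_1=(B/N)^{1/4}$. Partition $[0,2]$, and the unit ball containing each $\phi_j$, into sets of diameter at most $\epsilon_1$. This can be done with $(1/\epsilon_1)^{O(B)}=e^{o(N)}$ product cells. Fix a cell $C=C_0\times\dots\times C_J$ that meets the event, and a point $\Theta^*$ in the intersection. Starred quantities refer to $\Theta^*$. All bounds below are uniform in the cell.

We use a radius $\epsilon_2=c_1\epsilon_1^{c_2}$, where $c_1$ is large, $c_2>0$ is small, and both depend only on $(d,s)$. The maps in (9) are Hölder continuous with constants independent of $N$. Thus $\Theta\in C$ implies

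$$\|\bar x(F,\Theta)-\bar x(F,\Theta^*)\|\le\epsilon_2.\tag{12}$$

Note that $\epsilon_2/\tau^2\to0$.

*Step 1: $L$ varies slowly.* As a function of $v=\sqrt N\bar x$, $\log L$ has gradient $v-\mathbb E[g|v]/\tau$ and Hessian at least $-I/\tau^2$. Let $\mathcal G$ be the set where the gradient has norm at most $\sqrt N/\tau^2$. Markov's inequality gives $\mathbb P(\bar x\notin\mathcal G)=O(\tau^2)$.

Let $\underline L(F)$ be the infimum of $L$ on the ball of radius $\epsilon_2$ about $\bar x(F,\Theta^*)$. By Taylor's formula and (12),

$$L(\bar x)\le e^{o(N)}\underline L(F)\quad\text{if }\Theta\in C,\ \bar x\in\mathcal G.\tag{13}$$

*Step 2: the process under $\mathbb P_0$.* By Lemma 3.3, the conditional law of each $\tilde V_j$ given the entire past depends only on $(\xi,w,\tilde V_{<j})$. We may therefore generate $\mathcal E=(\xi,w,\tilde V_1,\dots,\tilde V_J)$ first. It determines $\Theta$.

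Given $\mathcal E$, the frame $F$ is generated in order. Each even block, and finally $\psi_J$, is uniform in the complement of the preceding blocks. Each odd block is a function of the preceding blocks, according to a rule $\mathcal R$ that depends on $\mathcal E$. For a fixed rule, write $\mathbb E_{\mathcal R}$ for expectation over this law of $F$.

For odd $j$, the conditional law of $\phi_j$ given the past is a fixed law $\lambda_j$. It is the law of $B$ coordinates of a uniform unit vector in dimension $N-\dim\mathcal V_{j-1}$. Let $\lambda_0$ be the law of $r_0$, and set

$$\lambda(C)=\lambda_0(C_0)\prod_{j\text{ odd}}\lambda_j(C_j).$$

Then $\mathbb P_0(\Theta\in C)\le\lambda(C)$. By (13),

$$\mathbb P(\Theta\in C,\ \bar x\in\mathcal G)\le e^{o(N)}\lambda(C)\sup_{\mathcal R}\mathbb E_{\mathcal R}\,\underline L(F).\tag{14}$$

*Step 3: an experiment without a matrix.* Fix a rule $\mathcal R$ and draw $\bar x$. Choose the odd blocks by $\mathcal R$. For even $j$, observe

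$$z_j=\sqrt{N\Delta_j^*}\,\bar x+\gamma_j,$$

with fresh standard Gaussian noise. Let $e_j=\phi_j^*/\|\phi_j^*\|$, or any unit vector if $\phi_j^*=0$. Choose $V_j$ uniformly among the frames in $\mathcal V_{j-1}^\perp$ for which $V_je_j$ is the normalized projection of $z_j$ on that space. Define $F$ and $\Theta$ as before.

Let $\mathbb P'$ and $\mathbb P_0'$ be the laws of this experiment for the true and the Gaussian law of $\bar x$. Their likelihood ratio is again $L(\bar x)$.

Under $\mathbb P_0'$, $F$ is independent of $\Theta$ and has the law defining $\mathbb E_{\mathcal R}$. To see this, assume inductively that $\psi_{j-1}$ is uniform on the unit sphere of $\mathcal V_{j-1}^\perp$, given the earlier blocks and coordinates.

- For odd $j$, $\phi_j$ has law $\lambda_j$, and $\psi_j$ is uniform and independent of it.
- For even $j$, the law of $(\psi_{j-1},V_j)$ is invariant under the orthogonal group of $\mathcal V_{j-1}^\perp$. Hence $(V_j,\psi_j)$ is a uniform frame independent of $\phi_j$. The law of $\phi_j$ depends on the past only through $r_{j-1}$.

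For even $j$ and $r_{j-1}\le2$, Gaussian concentration and $\Delta_j^*\le s$ give, uniformly in the past,

$$\phi_j=\frac{r_{j-1}\sqrt{\Delta_j^*}}{\sqrt{1+r_{j-1}^2\Delta_j^*}}\,e_j+O_P(\sqrt{B/N}).\tag{15}$$

The main term is $\sqrt s$-Lipschitz in $r_{j-1}$ and equals $\phi_j^*$ at $r_{j-1}=r_{j-1}^*$.

Let $\mathcal A$ be the event that $r_0\in C_0$, that $\phi_j\in C_j$ for all odd $j$, and that every remainder in (15) has norm at most $\epsilon_1$. This event depends only on $\Theta$. Successive conditioning gives $\mathbb P_0'(\mathcal A)\ge\lambda(C)/2$ for large $N$. Induction on $j$ in (9) and (15) shows that (12) holds on $\mathcal A$, for suitable $c_1,c_2$. Therefore

$$\mathbb P'(\mathcal A)\ge\tfrac12\lambda(C)\,\mathbb E_{\mathcal R}\,\underline L(F).\tag{16}$$

*Step 4: $\mathcal A$ is exponentially unlikely.* The vector $\check x=\sum_{j\le J}r_{j-1}^*V_j\phi_j^*$ is a randomized function of the $z_j$. On $\mathcal A$,

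$$\|\bar x-\check x\|\le r_J^*+\epsilon_2\le\sqrt{M(s)-\epsilon}+\epsilon_2.$$

Under $\mathbb P'$, the $z_j$ are equivalent to one Gaussian observation of $x$ with signal-to-noise ratio $\hat s_n^*/(1+\tau^2\hat s_n^*)\le s$. They can thus be simulated from $\sqrt s\,x+\mathcal N(0,I)$. For large $N$, we also have $\|\bar x-x/\sqrt N\|\le\sqrt\tau$ except with probability $e^{-N}$. Lemma 3.2 now gives

$$\mathbb P'(\mathcal A)\le e^{-cN}+e^{-N},$$

with $c>0$ independent of $C$ and $\mathcal R$. Combine this with (14) and (16), and sum over the $e^{o(N)}$ cells. ■

*Proof of Theorem 4.2:* We show by induction that $\hat s_n\le s_n+o_P(1)$ and $\hat\omega_n\le\omega_n+o_P(1)$.

The first bound is trivial for $n=0$. For $n\ge1$, it follows from the earlier bounds on the $\hat\omega_i$, equation (10), and Lemmas 3.1 and 4.1.

Next apply Lemma 4.2 on a fine finite grid in $[0,s_n+1]$. Uniform continuity of $M$ gives

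$$r_{2n+1}^2\ge M(\hat s_n)-o_P(1).\tag{17}$$

By (10) and Lemma 3.2, $\hat\omega_n\le\Omega(\hat s_n)+o_P(1)\le\omega_n+o_P(1)$. This completes the induction.

For $n=d$, (17) gives $r_{2d+1}^2\ge D_d-o_P(1)$. The theorem follows because $\hat x\in\mathcal V_{2d+1}$ and $\|\bar x-x/\sqrt N\|=o_P(1)$. ■

## V. Implications of the Proposed Approach

The two known extremes provide checks on (6). For i.i.d. $\mathcal N(0,1/m)$ entries with $m/N\to\delta$, one has $\alpha_k^2=1$ and $\beta_k^2=1/\delta$. The fraction repeats itself and collapses to

$$s_n=\frac1{\sigma^2+M(s_{n-1})/\delta},$$

the recursion of Bayes AMP [3]. For standard Gaussian $X$, all $\omega_n$ equal one, and (6) is the usual continued fraction of linear filtering.

We now return to hard thresholding. Write $\mu=(1-\delta)\delta_0+\delta\nu$, where $\delta_0$ is the point mass at zero and $\nu$ is a fixed limiting spectrum of $AA^T$. Let $X=W/\sqrt p$ with probability $p$, and $X=0$ otherwise. The amplitude $W$ has a fixed symmetric law with $\mathbb EW^2=1$.

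In the *sparse limit* we let $N\to\infty$, then $\sigma\downarrow0$, and then $p\to0$ with

$$\rho=\frac{2p\log(1/p)}{\delta}$$

fixed. Thus $\rho$ is the limiting value of $2K\log(N/K)/m$. Put $\vartheta_0=0$ and

$$\vartheta_k=1-\min_{\deg q<k}\int(1-tq(t))^2\,d\nu(t).\tag{18}$$

*Corollary 5.1:* In the sparse limit, the optimal error $D_n$ tends to $\bar D_n$, where $\bar D_0=1$ and

$$\theta_n=\sum_{k=1}^n\frac{\vartheta_k-\vartheta_{k-1}}{\bar D_{n-k}},\qquad \bar D_n=\mathbb E\big[W^2;\,W^2<\rho/\theta_n\big].\tag{19}$$

This holds as long as the earlier $\bar D_i$ are positive and no $\rho/\theta_i$, $1\le i\le n$, is an atom of $W^2$.

*Proof:* By the Cauchy–Schwarz inequality,

$$\sum_{j=0}^k\pi_j(0)^2=\Big(\min_{\deg P\le k,\ P(0)=1}\langle P^2\rangle\Big)^{-1}=\frac1{1-\delta\vartheta_k}.\tag{20}$$

Hence $\pi_k(0)^2/\delta\to\vartheta_k-\vartheta_{k-1}$. In view of (2), it suffices to show that $s/\delta\to\theta>0$ implies $M(s)\to\mathbb E[W^2;W^2<\rho/\theta]$, when $\rho/\theta$ is not an atom. This is a classical type of calculation [18].

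Put $\ell=\sqrt{2\log(1/p)}$ and $a=\sqrt{s/p}$, so that $a^2/\ell^2\to\theta/\rho$. Hard thresholding of $Z$ at $\ell/\sqrt s$ has error at most

$$\mathbb E[W^2;|aW+\gamma|\le\ell]+\frac ps+\frac{\mathbb E[\gamma^2;|\gamma|>\ell]}s.\tag{21}$$

The last two terms are $O(1/\ell)$, which gives the upper bound.

For the lower bound, draw $W$ also when $X=0$, and reveal it. On the support, the posterior probability that $X\ne0$ is at most

$$\frac p{1-p}\exp(a^2W^2/2+aW\gamma).$$

This tends to zero when $W^2<\rho/\theta$. Fatou's lemma completes the proof. ■

*Corollary 5.2:* For Bernoulli amplitudes $W=\pm1$, the following hold in the sparse limit.

1. If $\rho>\vartheta_d$, then $D_d\to1$. No $d$-pass algorithm improves on the zero estimate.
2. If $\rho<\vartheta_d$, then one PSIHT iteration from zero has normalized error tending to zero. Here $K=\|x\|_0$ and $q=q^*/(\delta\vartheta_d)$, where $q^*$ attains (18) for $k=d$.
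3. Over spectra $\nu$ supported in $[1,\kappa]$, $\kappa>1$,
$$\inf_\nu\vartheta_d=\tanh^2\Big(d\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big).$$

*Proof:* 1) Induction in (19) gives $\theta_n=\vartheta_n<\rho$ and $\bar D_n=1$ for $n\le d$.

2) Apply Theorem 4.1 with $F_n=0$, so that $z^d=q(G)b$ and all $\omega_n=1$. Since $tq^*$ is an orthogonal projection of the constant $1$ in $L^2(\nu)$,

$$\int tq^*d\nu=\int(tq^*)^2d\nu=\vartheta_d.$$

Thus $s_d\to s=\delta\vartheta_d/(1-\delta\vartheta_d)$ as $\sigma\downarrow0$. In the notation of the previous proof, $a^2/\ell^2\to\vartheta_d/\rho>1$.

The operator $H_K$ selects as many wrong indices as it misses true ones. Either all the wrong entries exceed $\ell/\sqrt s$ in magnitude, or none of the missed entries does. Their common number, divided by $N$, is therefore asymptotically at most

$$\mathbb P(|\gamma|>\ell)+p\,\mathbb P(|a+\gamma|\le\ell)=o(p).$$

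A missed entry costs $1/p$. A wrong entry below the level $\ell/\sqrt s$ costs at most $\ell^2/s=O(1/p)$. The remaining normalized error is bounded by the last two terms of (21). All these contributions vanish.

3) By the minimax theorem, the supremum over $\nu$ of the minimum in (18) is

$$\min_{\deg P\le d,\ P(0)=1}\ \max_{[1,\kappa]}P^2=T_d\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2},$$

where $T_d$ is the Chebyshev polynomial. Mixing in a small uniform component shows that requiring infinite support does not change the supremum. Finally, use $T_d(\cosh v)=\cosh(dv)$. ■

For very sparse Bernoulli signals, the threshold for all $d$-pass algorithms is therefore

$$m\,\vartheta_d=2K\log(N/K),$$

and it is reached by spending the entire budget on the power series. Unlike [1], we do not require $q$ to be positive on the spectrum.

Gaussian amplitudes behave differently. Then $0<\bar D_n<1$ for $n\ge1$, so (19) gives $\theta_d>\vartheta_d$ for $d\ge2$. One filter followed by one denoising step is strictly suboptimal. In this sense the best use of the series does depend on the amplitude law, as the experiments of [1] suggest.

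## VI. Numerical Example

We evaluate the limiting recursions in a case with closed forms; no simulation is involved. Let $\nu$ be uniform on $[0,1]$, so that $\vartheta_k=1-(k+1)^{-2}$. Let $W$ be uniform on $[-\sqrt3,\sqrt3]$, and let $\rho=3/2$. Then $\bar D_n=(2\theta_n)^{-3/2}$. Table II compares three schedules covered by Theorem 4.1.

**TABLE II: Limiting Error After $d$ Passes**

| Schedule | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| Best filter, denoise once: $\theta_d=\vartheta_d$ | 0.544 | 0.422 | 0.389 | 0.376 |
| Constant $q$, denoise after every pass: $\theta_d=\vartheta_1/\bar D_{d-1}$ | 0.544 | 0.219 | 0.056 | 0.0071 |
| Table I: $\theta_d$ from (19) | 0.544 | 0.189 | 0.040 | 0.0041 |

By Theorem 4.2, no algorithm improves on the last row. The results count passes, not individual products: Table I uses $O(d^2)$ vectors in all, and the optimum with only one vector per pass is not determined here for a general spectrum and signal law.

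## References

[1] K. A. Bapat and M. Chakraborty, "Power series based hard thresholding algorithms for sparse signal recovery," *IEEE Signal Process. Lett.*, 2025, doi: 10.1109/LSP.2025.3577132.

[2] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, no. 3, 2009.

[3] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[4] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: A proof via orthogonalization," arXiv:2201.05101.

[5] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol. 5, 2017.

[6] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, no. 10, 2019.

[7] K. Takeuchi, "Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements," *IEEE Trans. Inf. Theory*, vol. 66, no. 1, 2020.

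[8] R. Dudeja, S. Liu, and J. Ma, "Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise," arXiv:2405.18081.

[9] K. Takeuchi, "Bayes-optimal convolutional AMP," *IEEE Trans. Inf. Theory*, vol. 67, no. 7, 2021.

[10] L. Liu, S. Huang, and B. M. Kurkoski, "Memory AMP," *IEEE Trans. Inf. Theory*, vol. 68, no. 12, 2022.

[11] N. Skuratovs and M. E. Davies, "Compressed sensing with upscaled vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 68, no. 7, 2022.

[12] M. L. Honig and W. Xiao, "Performance of reduced-rank linear interference suppression," *IEEE Trans. Inf. Theory*, vol. 47, no. 5, 2001.

[13] F. Pedregosa and D. Scieur, "Acceleration through spectral density estimation," in *Proc. ICML*, 2020.

[14] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," in *Proc. FOCS*, 2023.

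[15] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

[16] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

[17] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[18] D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, "Maximum entropy and the nearly black object," *J. Roy. Statist. Soc. B*, vol. 54, no. 1, 1992.
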